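\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\THB}{\textup{TH}}
\newcommand{\FRAC}{\textup{FRAC}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Separation and theta convergence for $K_i$-covers]{Hole Separation and Theta Convergence for the $K_i$-Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gouveia and Pfeiffer proved that a fixed theta body of the $K_i$-cover problem satisfies all $K_i$-$p$-hole inequalities, and that the triangle free problem on $K_n$ needs at least $(n-2)/4$ levels of the theta hierarchy. We extend the first result to a larger class of inequalities with a small linear formulation. We then prove that separating the hole inequalities themselves is NP-complete, which settles a question of Conforti, Corneil and Mahjoub. We raise the second bound to $\Omega(n^2)$. More generally, for each $i\ge3$ the number of levels needed on $K_n$ is $\Theta(n^{i-1})$, even to approximate the weighted problem within some fixed factor greater than one.
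\end{abstract}

\maketitle

\section{Introduction}

Many problems in combinatorial optimization ask for the maximum of a linear function over a $0/1$ polytope whose facets are too complicated to list. There are two standard ways to relax such a polytope. One keeps a well understood family of facets, and is useful if a violated member of the family can be found quickly. The other passes to a hierarchy of semidefinite programs, such as the \emph{theta bodies} of Gouveia, Parrilo and Thomas \cite{gpt}, and is useful if an early level is accurate. This paper studies the limits of both methods for the \emph{$K_i$-cover problem}.

For a graph $G$, write $\KK_j=\KK_j(G)$ for the set of its cliques on $j$ vertices. We call the members of $\KK_{i-1}$ contained in a clique $K\in\KK_i$ the \emph{sides} of $K$. A subset of $\KK_{i-1}$ is a \emph{$K_i$-cover} if it includes a side of every $K\in\KK_i$, and it is \emph{$K_i$-free} if its complement is a $K_i$-cover. Finding a lightest cover is thus the same as finding a heaviest $K_i$-free set. We let $P_i(G)$ be the convex hull of the characteristic vectors of the $K_i$-free sets. Then $P_2(G)$ is the stable set polytope, and $P_3(G)$ is the polytope of triangle free subgraphs. The polytopes $P_i(K_n)$ are among the Tur\'an polytopes of Raymond \cite{raymond}. We assume $i\ge3$ throughout.

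Conforti, Corneil and Mahjoub \cite{ccm} found a family of facets of $P_i(G)$ given by the odd \emph{$K_i$-$p$-holes} of $G$, and asked whether it can be separated in polynomial time. Gouveia and Pfeiffer \cite{gp} showed that the theta body of level $\lceil i/2\rceil$ satisfies the whole family. This gives a tractable relaxation implying these facets, but leaves the separation question open. In the other direction, they deduced from a theorem of Laurent \cite{laurent} that the theta bodies do not reach $P_3(K_n)$ before level $(n-2)/4$, and asked at which level they do. The general upper bound of \cite{gpt} is $\lfloor n^2/4\rfloor$. We know of no later work that answers the first question or gives a superlinear lower bound for the second.

We answer the first question, and determine the answer to the second up to a constant factor for every $i$. Separating the hole inequalities is NP-complete (Theorem \ref{hard}). The first level at which the theta bodies reach $P_i(K_n)$ is $\Theta(n^{i-1})$, and a constant integrality gap persists for $\Omega(n^{i-1})$ levels (Theorem \ref{main}).

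The paper is arranged as follows. Section 2 collects what we need about theta bodies. In Section 3 we extend the validity theorem of \cite{gp} from holes to odd closed walks, and then prove the hardness result. Section 4 contains the lower bound on convergence, and can be read without Section 3.

\section{Theta bodies}

We give the definitions only for our problem; the general theory is in \cite{gpt}. Let $\cV\subseteq\{0,1\}^{\KK_{i-1}}$ consist of the characteristic vectors of the $K_i$-free sets of $G$, and let $I_G$ be its vanishing ideal. A polynomial is \emph{$k$-sos} if it agrees on $\cV$ with a sum of squares of polynomials of degree at most $k$. The $k$-th theta body is
$$\THB_k(I_G)=\{x: f(x)\ge0\text{ for every affine $k$-sos function }f\}.$$
These sets decrease with $k$ and contain $P_i(G)$. The least $k$ with $\THB_k(I_G)=P_i(G)$ is the \emph{theta rank} of $P_i(G)$. We abbreviate $\prod_{a\in J}x_a$ to $x^J$.

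Our upper bounds use three familiar facts. The last appears in \cite[Remark 3.6]{gpt}.

\begin{lemma}\label{basic}
\textup{(a)} A polynomial in at most $k$ variables that is nonnegative at all $0/1$ points is $k$-sos.

\textup{(b)} A polynomial of degree at most $k$ with values in $\{0,1\}$ on $\cV$ is $k$-sos.

\textup{(c)} If no $K_i$-free set has more than $k$ elements, then $\THB_k(I_G)=P_i(G)$.
\end{lemma}
\begin{proof}
For (a), interpolate the square root by a multilinear polynomial. In (b), the polynomial equals its own square on $\cV$. For (c), interpolate the square root of any affine function that is nonnegative on $\cV$, and note that multilinear monomials of degree above $k$ vanish on $\cV$.
\end{proof}

For lower bounds we must produce points of $\THB_k(I_G)$. Let $E$ be a finite set. For $T\in\FF_2^E$, let $|T|$ be its Hamming weight and put $\chi_T(y)=(-1)^{T\cdot y}$. A real function on $\FF_2^E$ has \emph{degree at most $t$} if it lies in the span of the $\chi_T$ with $|T|\le t$. In particular, this holds for any function of $t$ coordinates. A \emph{pseudoexpectation of order $t$} is a linear functional $\cL$ on the functions of degree at most $2t$ such that $\cL(1)=1$, and $\cL(g^2)\ge0$ whenever $g$ has degree at most $t$. Pseudoexpectations can be carried along maps of low degree, as in the reductions of Tulsiani \cite{tulsiani}.

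\begin{lemma}\label{transfer}
Suppose that each coordinate of $\phi:\FF_2^E\to\cV$ has degree at most $D$, and that $\cL$ is a pseudoexpectation of order $t$. Then the point $\cL(\phi)=(\cL(\phi_a))_{a\in\KK_{i-1}}$ lies in $\THB_k(I_G)$ for $1\le k\le t/D$.
\end{lemma}
\begin{proof}
Let $f$ be affine, with $f=\sum_j g_j^2$ on $\cV$ and $\deg g_j\le k$. Each $g_j\circ\phi$ has degree at most $kD\le t$, so
$f(\cL(\phi))=\cL(f\circ\phi)=\sum_j\cL((g_j\circ\phi)^2)\ge0$.
\end{proof}

\section{The separation problem}

In this section it is convenient to use the covering variables $z_a=1-x_a$. For $K\in\KK_i$, let $z(K)$ be the sum of $z_a$ over the sides of $K$. Let $\FRAC_i(G)$ be the polytope defined by $0\le x\le1$ and the \emph{clique inequalities} $z(K)\ge1$ for $K\in\KK_i$.

Cliques $G_1,\dots,G_p\in\KK_i$ form a \emph{$K_i$-$p$-hole} if two of them have a common side exactly when they are cyclically consecutive. Write $a_l$ for the common side of $G_{l-1}$ and $G_l$. We require the $a_l$ to be distinct, which is automatic for $p\ge4$. The hole is \emph{induced} if the union of the $G_l$ is an induced subgraph of $G$. For odd $p$, the \emph{hole inequality} is
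\begin{equation}\label{hole}
\sum_a z_a\ge\frac{p+1}{2},
\end{equation}
where $a$ runs over the $p(i-1)$ distinct sides of $G_1,\dots,G_p$. In the original variables it reads $\sum_a x_a\le\frac{p-1}{2}(2i-3)+i-2$. The induced odd holes give the facets found in \cite{ccm}. As in \cite{gp}, let $Q'(G)$ be the set of points of $\FRAC_i(G)$ that satisfy \eqref{hole} for every induced odd hole. The theorem of Gouveia and Pfeiffer is that $\THB_{\lceil i/2\rceil}(I_G)\subseteq Q'(G)$.

\subsection{A polynomial-time algorithm for closed walks}

Let $\Lambda(G)$ be the graph on $\KK_{i-1}$ in which $a$ and $b$ are adjacent if $a\cup b\in\KK_i$. Give such an edge the cost
$$\ell_{ab}=2z(a\cup b)-z_a-z_b-1.$$
To a closed walk $a_1,\dots,a_p,a_{p+1}=a_1$ in $\Lambda(G)$ with $p$ odd we attach the \emph{walk inequality}
\begin{equation}\label{walk}
\sum_{l=1}^p\ell_{a_la_{l+1}}\ge1.
\end{equation}
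For the walk given by a hole, the left side equals $2\sum_a z_a-p$, with the sum taken as in \eqref{hole}. So every hole inequality is a walk inequality. In a general walk, however, the cliques $a_l\cup a_{l+1}$ may overlap arbitrarily. Let $W(G)$ be the set of points of $\FRAC_i(G)$ satisfying all walk inequalities.

The next theorem combines known methods. The inequalities \eqref{walk} are $\{0,\frac12\}$-cuts of the kind that can be separated by shortest paths \cite{gs,cf}, and the formulation by potentials follows Yannakakis \cite{yannakakis}. The decomposition \eqref{local} below comes from \cite{gp}.

\begin{theorem}\label{walks}
For every graph $G$,
$$P_i(G)\subseteq\THB_{\lceil i/2\rceil}(I_G)\subseteq W(G)\subseteq Q'(G).$$
Moreover, $W(G)$ is a projection of a polyhedron defined by $O(|\KK_{i-1}|^3)$ linear constraints, where the implied constant does not depend on $i$.
\end{theorem}
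\begin{proof}
Only the middle inclusion and the last statement need proof. Put $k=\lceil i/2\rceil\ge2$. Let $a,b$ be distinct sides of $K\in\KK_i$, and set $\sigma_{ab}=z(K)-z_a-z_b$. Partition the sides of $K$ into $J$ and $J'$, with $a,b\in J$ and $|J|=k$. Then
\begin{equation}\label{local}
\begin{split}
\sigma_{ab}-x_ax_b={}&\Big(\sum_{c\in J\setminus\{a,b\}}z_c-x_ax_b+x^J\Big)\\
&+\Big(\sum_{c\in J'}z_c-1+x^{J'}\Big)+\big(1-x^J-x^{J'}\big).
\end{split}
\end{equation}
The first two terms are $k$-sos by Lemma \ref{basic}(a), and the third by Lemma \ref{basic}(b). Hence $z(K)-1=(\sigma_{ab}-x_ax_b)+z_az_b$ is $k$-sos. So are $x_a$ and $z_a$, and therefore $\THB_k(I_G)\subseteq\FRAC_i(G)$.

Given an odd closed walk, put $u_l=x_{a_l}$ for odd $l$ and $u_l=1-x_{a_l}$ for even $l$. Then $u_{p+1}=1-u_1$. On $\cV$ we have
$$\ell_{a_la_{l+1}}=(u_l-u_{l+1})^2+2(\sigma_{a_la_{l+1}}-x_{a_l}x_{a_{l+1}}),$$
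and, since $(u_1-u_{p+1})^2=1$ there,
$$\sum_{l=1}^p(u_l-u_{l+1})^2-1=2\sum_{l=2}^p(u_l-u_1)(u_l-u_{l+1}).$$
Each product in the last sum has degree at most $2$ and values in $\{0,1\}$. Thus $\sum_l\ell_{a_la_{l+1}}-1$ is $k$-sos, which proves the middle inclusion.

For the last statement, introduce variables $\pi^s_{a,\eta}$ for $s,a\in\KK_{i-1}$ and $\eta\in\FF_2$. To the constraints of $\FRAC_i(G)$ add
$$\pi^s_{s,0}=0,\qquad\pi^s_{s,1}\ge1,\qquad\pi^s_{b,\eta+1}\le\pi^s_{a,\eta}+\ell_{ab},$$
for all $s$, $\eta$ and ordered adjacent pairs $(a,b)$. Summing along an odd closed walk from $s$ gives \eqref{walk}. Conversely, let $x\in W(G)$. The costs $\ell_{ab}=(z(a\cup b)-1)+\sigma_{ab}$ are nonnegative. So we may take $\pi^s_{a,\eta}$ to be the minimum of $1$ and the costs of all walks from $s$ to $a$ whose number of steps has parity $\eta$. The count of constraints follows from $|\KK_i|\le|E(\Lambda(G))|\le|\KK_{i-1}|^2$.
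\end{proof}

Thus one can optimize exactly, by linear programming, over a relaxation that implies all hole inequalities.

\subsection{A hardness result for holes}

Theorem \ref{walks} does not answer the question of \cite{ccm}, because a violated walk need not yield a violated hole. The obstruction is that nonconsecutive cliques of a hole may not share a side. We use this condition to encode a path problem with forbidden pairs, a type of problem shown to be hard by Gabow, Maheshwari and Osterweil \cite{gmo}.

\begin{theorem}\label{hard}
Fix $i\ge3$. Given an $i$-colorable graph $G$ and a point $x\in\FRAC_i(G)$ with coordinates in $\{\frac12,1\}$, it is NP-complete to decide whether $x$ violates the inequality of an odd $K_i$-$p$-hole. This holds whether or not the hole is required to be induced.
\end{theorem}
\begin{proof}
A violated hole is a certificate of polynomial size, so both versions are in NP. We reduce from 3-SAT, beginning with the case $i=3$.

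Let the clauses be $C_g$, with $g$ taken mod $M$. By repeating a clause we may assume that $M\ge3$ is odd. A \emph{conflict} is a pair of occurrences of complementary literals. The formula is satisfiable exactly when one occurrence can be chosen from each clause with no two in conflict. Number the conflicts $1,\dots,T$, where we may assume $T\ge1$, and let $L=6T+3$.

For each occurrence $o$, take a \emph{strip} with vertices $v_{o,0},\dots,v_{o,L+1}$, \emph{short} edges $v_{o,j}v_{o,j+1}$, and \emph{long} edges $v_{o,j}v_{o,j+2}$. Also take $M$ disjoint edges $J_g$, each with an ordering of its ends. Form $G$ by the following identifications of ordered edges.
\begin{enumerate}
\item For $o$ in $C_g$, identify $(v_{o,0},v_{o,1})$ with $J_g$, and $(v_{o,L},v_{o,L+1})$ with $J_{g+1}$.
\item If $\{o,o'\}$ is conflict number $t$, identify $(v_{o,6t-2},v_{o,6t})$ with $(v_{o',6t-2},v_{o',6t})$.
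\end{enumerate}
Call these edges and their ends \emph{glued}. No short edge is identified with a long one. Since $3$ divides $L$, coloring $v_{o,j}$ by $j$ mod $3$ is a proper coloring of $G$.

Within a strip, the positions of ends of different glued edges differ by at least $3$. So the glued edges form a matching, and they are the only edges with two glued ends. A strip containing one end of a glued edge contains the whole edge. An unglued vertex lies in a single strip, which contains every edge at that vertex. It follows that any union of strips is an induced subgraph of $G$. It also follows that every triangle has an unglued vertex, hence lies in a strip, hence has the form $\{v_{o,j},v_{o,j+1},v_{o,j+2}\}$.

Set $z_e=\frac12$ on short edges and $z_e=0$ on long edges. Each triangle $K$ has $z(K)=1$, so $x=1-z$ lies in $\FRAC_3(G)$.

Suppose that the formula is satisfiable, and choose one occurrence from each clause with no conflicts. The union of the chosen strips is an induced copy of the square of a cycle of odd length $p=ML$. It has exactly $p$ triangles, and they form a hole. Its edges have total $z$-value $p/2$, so \eqref{hole} is violated.

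Conversely, suppose that $x$ violates the inequality of an odd hole $G_1,\dots,G_p$, induced or not, with common sides $a_1,\dots,a_p$. Here $\ell_{ab}=1-z_a-z_b$, so the left side of \eqref{walk} is $p-2\sum_l z_{a_l}$. This is the number of long edges among the $a_l$. As it is less than $1$, all the $a_l$ are short. They therefore form an odd cycle in the subgraph $\Lambda_0$ of $\Lambda(G)$ induced by the short edges.

The graph $\Lambda_0$ consists of the nodes $J_g$ and, for each occurrence in $C_g$, a path of length $L$ from $J_g$ to $J_{g+1}$. These paths are internally disjoint. A cycle in $\Lambda_0$ either consists of two paths from the same clause, and is even, or uses exactly one path from every clause. So our hole consists of all the triangles of one strip from each clause. If two of the corresponding occurrences were in conflict, their glued long edge would be a side of two different triangles of the hole. It would then be one of the $a_l$, which are all short. Hence there is no conflict, and the formula is satisfiable.

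For $i>3$, add a clique $Z$ on $i-3$ new vertices, each adjacent to all of $G$. The new graph is $i$-colorable, and its $i$-cliques are the sets $Z\cup K$ with $K$ a triangle of $G$. Two of them share a side exactly when the triangles share an edge. Put $z_{Z\cup e}=z_e$ for edges $e$ of $G$, and $z_a=0$ for all other $(i-1)$-cliques. Then the holes of the two graphs correspond, induced holes correspond to induced holes, and the clique and hole inequalities keep their values.
\end{proof}

For $i=3$ the graph in this proof has maximum degree $10$. Being $3$-colorable, it has no odd wheel, so the wheel inequalities separated in \cite{ccm} are of no help.

\begin{corollary}
Fix $i\ge3$. Unless $\textup{P}=\textup{NP}$, there is no polynomial time separation oracle for the $K_i$-$p$-hole facets, and no polynomial time algorithm for linear optimization over $Q'(G)$.
\end{corollary}
\begin{proof}
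The first claim is immediate. The polytope $Q'(G)$ is defined by inequalities of polynomial encoding length. For such polytopes, polynomial time optimization implies polynomial time separation \cite[Theorem 6.4.9]{gls}.
\end{proof}

The construction also shows that $W(G)$ can be strictly smaller than $Q'(G)$. For an unsatisfiable formula we have $x\in Q'(G)$, while $\Lambda_0$ still contains odd cycles, and these have cost $0$.

\section{A tight lower bound on theta convergence}

The bound $(n-2)/4$ in \cite{gp} comes from Mantel's inequality $\sum_e x_e\le\lfloor n^2/4\rfloor$ for odd $n$. The difficulty there lies in the rounding, as the bound $n^2/4$ follows from a small semidefinite program; see for instance \cite{cosv}. This facet cannot give more than a linear lower bound. Indeed, let $n=2h+1\ge3$ and $d_v=\sum_{u\ne v}x_{uv}$. The classical proof of Mantel's theorem by counting degrees amounts to the following identity on $\cV$:
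$$h(h+1)-\sum_e x_e=\frac1n\sum_v(d_v-h)(d_v-h-1)+\frac1{2n}\sum_{u,v,s}x_{uv}(1-x_{us}-x_{vs}).$$
The last sum is over ordered triples of distinct vertices. By Lemma \ref{basic}, the right side is $(n-1)$-sos. We will show that other inequalities need far more levels.

\begin{theorem}\label{main}
For every $i\ge3$ there are constants $\gamma,\varepsilon>0$ with the following property. For all sufficiently large $n$ there is a nonzero vector $w$ of nonnegative integer weights on $\KK_{i-1}(K_n)$ such that
$$\max_{x\in\THB_k(I_{K_n})}w\cdot x\ \ge\ \max_{x\in P_i(K_n)}w\cdot x+\varepsilon\|w\|_1
\qquad\text{for }1\le k\le\gamma n^{i-1}.$$
In particular, the theta rank of $P_i(K_n)$ is $\Theta(n^{i-1})$.
\end{theorem}

Put $r=i-1$. The plan is to fix some variables so that the others describe a hard stable set problem on $\Omega(n^r)$ vertices. For triangles, fixing a triangle free graph on each half of the vertex set turns the choice of crossing edges into a stable set problem on the Cartesian product of the two graphs. This observation has been used in counting maximal triangle free graphs \cite{blps}.

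We cannot simply insert a random instance. There are only $2^{O(n^r)}$ ways of fixing variables, whereas there are $2^{\Omega(N\log N)}$ nonisomorphic graphs of maximum degree $3$ on $N$ vertices. We therefore work inside tensor powers. The graph $B^{\otimes r}$ has vertex set $V(B)^r$, with $u$ adjacent to $v$ if $u_jv_j\in E(B)$ for every $j$. We first embed subdivisions of subgraphs of $B^{\otimes r}$ in the $K_i$-free problem, and then find a hard subgraph.

\subsection{An embedding of stable set problems}

For a graph $\Gamma$, let $\Gamma'$ be obtained by replacing each edge by a path with $2r+1$ edges.

\begin{lemma}\label{embed}
Let $r\ge2$, let $B$ be a simple graph with $M$ vertices and maximum degree at most $\Delta$, and let $\Gamma$ be a subgraph of $B^{\otimes r}$. Suppose that $n\ge rM(1+2\Delta(4\Delta)^r)$. Then the vertices of $\Gamma'$ can be identified with distinct $r$-cliques of $K_n$, and a family $\cF$ of $r$-cliques disjoint from $V(\Gamma')$ can be chosen, so that:
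\begin{enumerate}
\item[(a)] for each edge $ss'$ of $\Gamma'$, the clique $s\cup s'$ has $r+1$ vertices, and its sides other than $s$ and $s'$ lie in $\cF$;
\item[(b)] every $(r+1)$-clique with all its sides in $V(\Gamma')\cup\cF$ equals $s\cup s'$ for an edge $ss'$ of $\Gamma'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Orient the edges of $\Gamma$ arbitrarily. Say that edges $(u,v)$ and $(u',v')$ \emph{touch} if $\{u_j,v_j\}$ meets $\{u'_j,v'_j\}$ for every $j$. At most $4\Delta$ ordered pairs of adjacent vertices meet a given edge of $B$. So each edge of $\Gamma$ touches fewer than $(4\Delta)^r$ others. We can therefore color $E(\Gamma)$ with $(4\Delta)^r$ colors so that distinct touching edges have different colors.

Define disjoint graphs $B_1,\dots,B_r$ as follows. Each starts as a copy of $V(B)$ with no edges, and these vertices have \emph{level} $0$. For every ordered pair $(a,b)$ of adjacent vertices of $B$ and every color, add to $B_j$ a new path from $a$ to $b$, called a \emph{track} of that color. A track in $B_1$ has two inner vertices, of levels $1$ and $2$ in that order. A track in $B_j$ with $j\ge2$ has one inner vertex, of level $1$. Tracks are induced paths, adjacent vertices have different levels, and no $B_j$ has a triangle.

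The graphs $B_j$ have at most $n$ vertices in total, and we regard these as vertices of $K_n$. A tuple in $\prod_jV(B_j)$ is then an $r$-clique of $K_n$, which we call a \emph{transversal}. In particular, the vertices of $\Gamma$ are transversals. Two transversals are \emph{neighbors} if they differ in just one coordinate $j$, and their entries there are adjacent in $B_j$.

For an edge $e=(u,v)$ of $\Gamma$, let $\tau_j(e)$ be the track in $B_j$ from $u_j$ to $v_j$ that has the color of $e$. Starting from $u$, advance one coordinate at a time by one edge of its track, taking the coordinates in the order
$$1,2,\dots,r,\ 1,2,\dots,r,\ 1.$$
After $2r+1$ steps we reach $v$. Call this sequence of distinct transversals the \emph{route} of $e$. The first coordinate of an inner point of the route is an inner vertex of $\tau_1(e)$, so no inner point is a vertex of $\Gamma$.

We claim that different routes have no common inner point, and that among the vertices of $\Gamma$ and the inner points of routes, only consecutive points of a route are neighbors. Two vertices of $\Gamma$ are never neighbors, as all their coordinates have level $0$.

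Next let $s,s'$ be inner points of the routes of $e,e'$, and suppose that they are equal or are neighbors. Their first coordinates are equal or adjacent inner vertices, so $\tau_1(e)=\tau_1(e')$. Thus $e$ and $e'$ have the same color. For each $j$, either $s_j=s'_j$, or the two are adjacent. In the second case one of them is an inner vertex, and its track contains the other. In both cases $\tau_j(e)$ and $\tau_j(e')$ meet, and so have a common end. Hence $e$ and $e'$ touch, and $e=e'$. Along a single route, the sum of the positions of the coordinates on their tracks grows by one at each step. Since tracks are induced, neighbors on a route are consecutive.

Finally, suppose that an inner point $s$ of the route of $(u,v)$ is a neighbor of $u'\in V(\Gamma)$. They differ in the first coordinate, so $s_2,\dots,s_r$ have level $0$. Thus $s$ is the first or the last inner point of its route. Since $s_1$ is adjacent to just one vertex of level $0$, we get $u'=u$ or $u'=v$ respectively. This proves the claim, and the routes identify $V(\Gamma')$ with a set of transversals.

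Let $\cF$ consist of the sides of the cliques $s\cup s'$, for $ss'\in E(\Gamma')$, that are not transversals. Then (a) holds. Each member of $\cF$ meets one $B_j$ in an edge, namely the edge used in the step from which it arises. It meets every other $B_l$ in at most one vertex.

To prove (b), let $K$ be an $(r+1)$-clique with all sides in $V(\Gamma')\cup\cF$. As $r\ge2$, any two vertices of $K$ lie in a common side. So $K$ is contained in $\bigcup_jV(B_j)$, and meets each $B_j$ in a clique of $B_j$, which has at most two vertices. Suppose that $K$ meets $B_j$ in an edge $aa'$ and $B_l$ in an edge $bb'$, with $j\ne l$. Then $K\setminus\{b'\}$ and $K\setminus\{b\}$ belong to $\cF$. They arise from steps along $aa'$ during which the $l$-th coordinate is $b$ and $b'$ respectively. But $aa'$ lies on a unique track, and its position there determines which of the $2r+1$ steps of a route can use it. This in turn determines the level of the $l$-th coordinate. So $b$ and $b'$ have the same level, although they are adjacent, a contradiction.

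Since $|K|=r+1$, it follows that $K$ meets one $B_j$ in an edge and each of the others in one vertex. Thus $K$ is the union of two neighboring transversals. Both lie in $V(\Gamma')$, and by the claim they form an edge of $\Gamma'$.
\end{proof}

\subsection{An integrality gap inside a tensor power}

Tensor powers preserve spectral expansion, so we build a hard instance using no other property of the underlying graph. We place a linear code at each vertex, as in the codes of Tanner \cite{tanner} and Sipser and Spielman \cite{ss}. For a different use of such codes in sum of squares lower bounds, see Hopkins and Lin \cite{hl}. The pseudoexpectation is that of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}, and the passage to stable sets is that of Feige et al.\ \cite{fglss}. We need one external result.

\begin{theorem}[Friedman \cite{friedman}]\label{expanders}
Fix an even $d\ge4$ and $\eta>0$. For all sufficiently large $m$ there is a simple $d$-regular graph on $m$ vertices whose adjacency eigenvalues, apart from one eigenvalue $d$, have absolute value at most $2\sqrt{d-1}+\eta$.
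\end{theorem}

As usual, $\alpha(\Gamma)$ denotes the largest size of a stable set in $\Gamma$.

\begin{lemma}\label{gap}
For every $r\ge2$ there are positive integers $D,\Delta,q$ such that, for all sufficiently large $m$ and with $N=m^r$, the following exist:
\begin{enumerate}
\item[(a)] a simple graph $B$ with $qm$ vertices and maximum degree at most $\Delta$, and a subgraph $\Gamma$ of $B^{\otimes r}$ with $qN$ vertices and $\alpha(\Gamma)\le3N/4$;
\item[(b)] functions $\phi_u:\FF_2^E\to\{0,1\}$ of degree at most $D$, for $u\in V(\Gamma)$ and some finite set $E$, with $\phi_u\phi_{u'}=0$ whenever $uu'\in E(\Gamma)$;
\item[(c)] a pseudoexpectation $\cL$ of order $t=\lfloor DN/20000\rfloor$ such that $\sum_u\cL(\phi_u)=N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=10^5$. By Theorem \ref{expanders} there is a $d$-regular graph $F$ on $m$ vertices whose nontrivial eigenvalues have absolute value at most $d/100$. The graph $X=F^{\otimes r}$ has $N$ vertices and is regular of degree $D=d^r$. Its eigenvalues are products of $r$ eigenvalues of $F$, so all but one have absolute value at most $D/100$. Let $e(S)$ be the number of edges inside a set $S\subseteq V(X)$. Splitting the indicator vector of $S$ into its constant and orthogonal parts gives
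\begin{equation}\label{mixing}
2e(S)\le\frac{D|S|^2}{N}+\frac{D|S|}{100}\le\frac{D|S|}{50}\qquad\text{if }|S|\le\frac N{100}.
\end{equation}
Let $E=E(X)$, and let $E(v)$ be the set of edges at $v$.

Take a subspace $C\subseteq\FF_2^D$ that is maximal subject to all its nonzero vectors having weight greater than $D/25$. By maximality, every vector of $\FF_2^D$ is within distance $D/25$ of $C$. A ball of that radius has at most $2^{H(1/25)D}$ points, where $H$ is the binary entropy function. Since $H(1/25)<1/4$, we get $|C|\ge2^{3D/4}$. Put $q=2^D/|C|$. For each $v\in V(X)$ fix a copy $C_v$ of $C$ in $\FF_2^{E(v)}$, which we view as a subspace of $\FF_2^E$.

Choose $b_v\in\FF_2^{E(v)}$ independently and uniformly, and let
$$A_v=\{a\in\FF_2^{E(v)}: c_v\cdot a=c_v\cdot b_v\text{ for all }c_v\in C_v\}.$$
Then $|A_v|=q$. Say that $y\in\FF_2^E$ \emph{satisfies} $v$ if its restriction to $E(v)$ lies in $A_v$. For fixed $y$ these events are independent, each of probability $1/|C|$. The probability that some $y$ satisfies at least $3N/4$ vertices is therefore at most
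$$2^{DN/2}\cdot2^N\cdot2^{-(3D/4)(3N/4)}=2^{N-DN/16}<1.$$
Fix the $b_v$ so that no $y$ does.

The vertices of $\Gamma$ are the pairs $(v,a)$ with $a\in A_v$. Join $(v,a)$ and $(v',a')$ if $a$ and $a'$ disagree on some edge of $E(v)\cap E(v')$. A stable set uses each $v$ at most once, and its partial assignments extend to a common $y$. Hence $\alpha(\Gamma)\le3N/4$.

Let $B$ have vertex set $V(F)\times\{1,\dots,q\}$, with two distinct vertices adjacent if their first entries are equal or adjacent in $F$. Its degrees are at most $\Delta=(d+1)q$. Number the elements of each $A_v$ from $1$ to $q$. If $a$ has number $\nu$, send $(v,a)$ to $((v_1,\nu),\dots,(v_r,\nu))$. This map is injective. The ends of an edge of $\Gamma$ have either the same $v$ and different numbers, or first entries adjacent in $X$. In both cases their images are adjacent in $B^{\otimes r}$, which proves (a). For (b), let $\phi_{(v,a)}(y)$ be $1$ if $y$ restricts to $a$ on $E(v)$, and $0$ otherwise.

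It remains to construct $\cL$. For $c=(c_v)\in\prod_vC_v$, put
$$\|c\|=|\{v:c_v\ne0\}|,\quad\partial c=\sum_vc_v\in\FF_2^E,\quad\sgn(c)=(-1)^{\sum_vc_v\cdot b_v}.$$
In the sum $\partial c$, cancellation occurs only on edges inside $S=\{v:c_v\ne0\}$. So \eqref{mixing} gives
\begin{equation}\label{boundary}
|\partial c|\ge\frac{D\|c\|}{25}-2e(S)\ge\frac{D\|c\|}{50}\qquad\text{if }\|c\|\le\frac N{100}.
\end{equation}
Call $c$ \emph{small} if $\|c\|\le N/200$. If $c$ and $c'$ are small, then \eqref{boundary} applies to $c+c'$, with two consequences.
\begin{enumerate}
\item[(i)] If $\partial c=\partial c'$, then $c=c'$.
\item[(ii)] If $|\partial(c+c')|\le2t$, then $\|c+c'\|\le100t/D\le N/200$, so $c+c'$ is small.
\end{enumerate}
For $|T|\le2t$, set $\cL(\chi_T)=\sgn(c)$ if $T=\partial c$ for a small $c$, and $\cL(\chi_T)=0$ if there is no such $c$. This is well defined by (i), and $\cL(1)=1$.

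For vectors $T,T'$ of weight at most $t$, write $T\sim T'$ if $T+T'=\partial c$ for a small $c$. By (ii) this is an equivalence relation. Choose a representative $T_0$ of each class, and for $T$ in that class write $T+T_0=\partial c^T$ with $c^T$ small. If $T\sim T'$, then $T+T'=\partial(c^T+c^{T'})$, and $c^T+c^{T'}$ is small by (ii). Therefore
$$\cL(\chi_T\chi_{T'})=
\begin{cases}
\sgn(c^T)\sgn(c^{T'})&\text{if }T\sim T',\\
0&\text{otherwise.}
\end{cases}$$
This matrix is block diagonal, with positive semidefinite blocks of rank one. So $\cL$ is a pseudoexpectation of order $t$.

Finally, for each $v$,
$$\sum_{a\in A_v}\phi_{(v,a)}=\frac1{|C|}\sum_{c_v\in C_v}(-1)^{c_v\cdot b_v}\chi_{c_v}.$$
Once $N\ge20000$, we have $D\le t$, and every $c$ supported at a single vertex is small. Then $\cL(\chi_{c_v})=(-1)^{c_v\cdot b_v}$, so $\cL$ takes the value $1$ on the displayed function. Summing over $v$ proves (c).
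\end{proof}

With both lemmas in hand we return to the theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Let $r=i-1$, take $D,\Delta,q$ from Lemma \ref{gap}, and apply that lemma with
$$m=\left\lfloor\frac{n}{rq(1+2\Delta(4\Delta)^r)}\right\rfloor.$$
Then $N=m^r=\Theta(n^r)$; here and below, implied constants depend only on $i$. Lemma \ref{embed} applies with $M=qm$. It places $V(\Gamma')$ and $\cF$ in $\KK_r(K_n)$.

Give weight $1$ to each vertex of $\Gamma'$. For $R\in\cF$, let $w_R$ be the number of edges $ss'$ of $\Gamma'$ with $R\subset s\cup s'$. All other weights are $0$. Since $\Gamma$ has $qN$ vertices and maximum degree at most $\Delta^r$,
$$\|w\|_1=|V(\Gamma')|+(r-1)|E(\Gamma')|=O(N).$$
Write $w(\cdot)$ for the total weight of a family, and put $\beta=r|E(\Gamma)|+w(\cF)$.

We first bound the true optimum. A stable set of $\Gamma'$ contains at most $r$ of the $2r$ inner vertices of a subdivided edge, and at most $r-1$ if it contains both ends. Deleting all inner vertices, and one end of each edge of the second kind, leaves a stable set of $\Gamma$. This gives the familiar bound $\alpha(\Gamma')\le\alpha(\Gamma)+r|E(\Gamma)|$; compare \cite{poljak}.

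Now let $\cS$ be $K_i$-free. If an edge $ss'$ of $\Gamma'$ has both ends in $\cS$, then by Lemma \ref{embed}(a) some side of $s\cup s'$ lies in $\cF\setminus\cS$. So there are at most $w(\cF\setminus\cS)$ such edges, and $|\cS\cap V(\Gamma')|\le\alpha(\Gamma')+w(\cF\setminus\cS)$. Adding $w(\cF\cap\cS)$ to both sides gives
\begin{equation}\label{true}
w(\cS)\le\alpha(\Gamma')+w(\cF)\le\frac{3N}4+\beta.
\end{equation}

Next we extend the functions $\phi_u$ of Lemma \ref{gap} to all of $\KK_r(K_n)$. For each oriented edge $(u,v)$ of $\Gamma$, assign to the $2r$ inner vertices of its path, in order from $u$ to $v$, the functions
$$1-\phi_u,\ \phi_u,\ \dots,\ 1-\phi_u,\ \phi_u.$$
Assign the constant $1$ to the members of $\cF$, and $0$ to all remaining $r$-cliques. Since $\phi_u\phi_v=0$, the functions at the two ends of any edge of $\Gamma'$ have product $0$. By Lemma \ref{embed}(b), $\phi(y)$ is then the characteristic vector of a $K_i$-free set for every $y$. All coordinates of $\phi$ have degree at most $D$, and
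$$w\cdot\phi=\sum_{u\in V(\Gamma)}\phi_u+\beta.$$
By Lemma \ref{transfer}, the point $\cL(\phi)$ lies in $\THB_k(I_{K_n})$ for every integer $k$ with $1\le k\le N/20000$. Its weight is $N+\beta$, which exceeds the bound \eqref{true} by $N/4$. As $\|w\|_1=O(N)$ and $N=\Theta(n^r)$, this proves the stated inequality.

The theta rank is thus greater than $\gamma n^{i-1}$. By Lemma \ref{basic}(c) it is at most $\binom n{i-1}$.
\end{proof}

Both the $K_i$-free optimum and the $K_i$-cover optimum are at most $\|w\|_1$, and the substitution $z=1-x$ preserves additive gaps. So the theorem gives a multiplicative gap for both problems.

\begin{corollary}
Let $w$ be as in Theorem \ref{main}, and let $1\le k\le\gamma n^{i-1}$. The $k$-th theta relaxation of the $K_i$-free problem has value at least $1+\varepsilon$ times the optimum. That of the $K_i$-cover problem has value at most $1-\varepsilon$ times the optimum.
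\end{corollary}

The constants $\gamma$ and $\varepsilon$ given by our proof are very small, so the improvement over $(n-2)/4$ is an asymptotic one. For large $n$, the theta rank of $P_3(K_n)$ lies between $\gamma n^2$ and $n^2/4$, and its exact value remains open. Our proof also relies on the large weights on $\cF$. It would be interesting to know whether triangle cover with unit weights can require $\Omega(n^2)$ levels on graphs with $n$ vertices.

\end{document}
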